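# Almost sure noise margins of the linear quadratic regulator under control-dependent noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Motor commands are corrupted by noise that grows with their size. A recent model of motor learning converges, despite this noise, toward the linear quadratic regulator (LQR) of the noise-free plant. We ask how much noise that policy can withstand when it is executed. Suppose first that the noise multiplies the whole command by a common factor, as it always does for a single input. Then almost sure stability can fail only within a bounded window of noise levels. The window is empty for plants of order at most two. It is nonempty for the third-order arm model with suitable diagonal weights, and in high order it can cover any compact set of levels above the classical mean-square guarantee. For general control-dependent noise, sufficiently large noise is harmless if an associated driftless system has a stable moment of order greater than 1/2, and 1/2 cannot be lowered. Finally, for diagonalizable noise with distinct nonzero coefficients, we compute the supremum of the first-moment growth rate over all noise levels. This gives an exact $L^1$ test for stability uniformly in the noise.

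## 1 Introduction

Control-dependent noise is central to computational theories of movement (Harris and Wolpert 1998; Todorov and Jordan 2002). Pang et al. (2022) showed that a model-free policy iteration tolerates the estimation errors that this noise creates. Their algorithm discards the noise term when it updates the policy, so it learns the LQR gain of the *noise-free* plant. That gain is then used on the noisy plant, where they note that it is mean-square stabilizing if the noise is small.

Two bodies of work bear on what happens beyond small noise. Deterministic theory gives the LQR an infinite upward gain margin (Kalman 1964; Safonov and Athans 1977). Mean-square theory gives a finite noise margin (Kleinman 1969; Willems and Willems 1976), and designs that ignore multiplicative noise can violate it (Gravell et al. 2019). However, a second moment can diverge while almost every movement reaches its target. Almost sure stability is decided by a Lyapunov exponent (Khasminskii 1967), for which explicit formulas are mostly confined to two dimensions (Leizarowitz 1990; Imkeller and Lederer 2001).

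This raises the following question: does the learned policy bring almost every movement to its target, whatever the noise level?

For noise that multiplies the whole command by a common factor, we show that the answer is yes in orders one and two, and no already for the third-order arm. The dependence on the noise is not monotone, since every such loop is stable again at sufficiently large noise. We extend this recovery to general noise under a sharp moment condition. For a class of noises that includes all single-input loops, we also characterize the policies whose first moment decays uniformly in the noise level.

Section 2 develops the theory, and Sect. 3 applies it to arm movements. Section 4 discusses related work and limitations, and Sect. 5 concludes. The longer proofs are in the appendices.

## 2 Theory of noise margins

### 2.1 Problem formulation

We take the model of Pang et al. (2022) with an explicit noise level $c\ge0$:
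$$dx=(Ax+Bu)\,dt+cB\sum_{k=1}^qC_ku\,dw_k,\qquad u=-Kx. \tag{1}$$
Here $x\in\mathbb R^n$, $u\in\mathbb R^m$, $(A,B)$ is controllable, $B$ has full column rank, and the $w_k$ are independent Brownian motions. We speak of *gain noise* if $q=1$ and $C_1=I$. Every single-input model reduces to this case.

A gain is *optimal* if $K=R^{-1}B^TP$, where $P,Q,R>0$ and
$$A^TP+PA+Q-PBR^{-1}B^TP=0. \tag{2}$$

For a linear Itô system with fundamental matrix $\Phi_t$, put
$$\lambda=\lim_{t\to\infty}\frac1t\log\|\Phi_t\|\ \text{ a.s.},\qquad \Lambda(r)=\lim_{t\to\infty}\frac1t\log E\|\Phi_t\|^r .$$
If $\lambda<0$, all solutions decay exponentially almost surely. If $\lambda>0$, the solution from almost every initial state grows exponentially almost surely. The function $\Lambda$ is convex, and $\Lambda(r)/r\downarrow\lambda$ as $r\downarrow0$.

The *stability index* is $\sup\{r>0:\Lambda(r)<0\}$, with $\sup\emptyset=0$. It is positive exactly when $\lambda<0$. For (1) we write $\lambda_c$ and $\Lambda_c$. The largest real part of an eigenvalue of $M$ is $\operatorname{ab}(M)$. The letter $C$ without a subscript denotes a positive constant that may change between occurrences.

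Throughout, $KB$ is invertible. In coordinates $(\sigma,y)$ adapted to $\mathbb R^n=\operatorname{ran}B\oplus\ker K$, system (1) reads
$$d\sigma=(D\sigma+Hy)\,dt+c\sum_kN_k\sigma\,dw_k,\qquad \dot y=G\sigma+Fy, \tag{3}$$
where $N_k$ represents $-BC_kK$ on $\operatorname{ran}B$. Let $M$ be the drift matrix of (3). If $n=m$, set $\operatorname{ab}(F)=-\infty$.

**Lemma 1** *If $K$ is optimal, then $KB$ is invertible, and the coordinates can be chosen so that $M+M^T<0$ and $BK=\operatorname{diag}(\kappa_1,\dots,\kappa_m,0,\dots,0)$ with $\kappa_1\ge\dots\ge\kappa_m>0$. In particular, $F$ is Hurwitz.*

*Proof* Since $PBK=K^TRK$, the matrix $BK$ is self-adjoint and positive semidefinite, of rank $m$, for the inner product defined by $P$. Choose a $P$-orthonormal eigenbasis and use
$$(A-BK)^TP+P(A-BK)=-Q-K^TRK.\qquad\square$$

### 2.2 First-moment stability at every noise level

**Assumption 1** In some real basis, $N_k=\operatorname{diag}(\nu_{1k},\dots,\nu_{mk})$ for every $k$.

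This holds for a single input, and for optimal gains under gain noise. Work in this basis and put $\nu_i=(\nu_{i1},\dots,\nu_{iq})$. Let $D^\sharp$ be $D$ with its off-diagonal entries replaced by their absolute values. With entrywise absolute values, define
$$\mathcal M(\rho)=D^\sharp+\int_0^\infty e^{-\rho t}\,|He^{Ft}G|\,dt,\qquad 
\rho^*=\inf\{\rho>\operatorname{ab}(F):\operatorname{ab}(\mathcal M(\rho))\le\rho\}.$$

**Theorem 1** *Let a system of the form (3) satisfy Assumption 1.*

*(i) For each $\rho>\rho^*$ there is $C$ such that $E|x(t)|\le Ce^{\rho t}|x(0)|$ for all $t\ge0$ and all $c\ge0$.*

*(ii) If $\nu_1,\dots,\nu_m$ are distinct and nonzero, then $\Lambda_c(1)\uparrow\rho^*$ as $c\to\infty$. In this case $\sup_c\Lambda_c(1)<0$ if and only if $F$ and $\mathcal M(0)$ are Hurwitz.*

The proof is in Appendix A. Intuitively, the noise does not amplify any individual route through the feedback loop in the mean. Strong noise does remove all cancellation between different routes.

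For one input, let $T(s)=K(sI-A+BK)^{-1}B$ and $h(t)=He^{Ft}G$. Then
$$KB/T(s)=s-D-\hat h(s),$$
where $\hat h$ is the Laplace transform. The test becomes
$$F\text{ is Hurwitz}\quad\text{and}\quad\int_0^\infty|h(t)|\,dt<-D. \tag{4}$$
By comparison, mean-square stability requires $c^2\|T\|_{H^2}^2<1$ (Willems and Blankenship 1971), which always fails for large $c$.

### 2.3 Large noise of general form

We now drop Assumption 1. Let $\alpha_N$ be the stability index of the driftless system $d\sigma=\sum_kN_k\sigma\,dw_k$.

**Theorem 2** *(i) If $\alpha_N>1/2$, then $\limsup_{c\to\infty}\lambda_c\le\operatorname{ab}(F)$. If $K$ is also optimal, then $\lambda_c<0$ for all sufficiently large $c$.*

*(ii) Suppose that $0<\alpha_N<1/2$, $n=m+1$, $G\ne0$, $H\ne0$, and that the $N_k$ generate the Lie algebra of all $m\times m$ matrices. Then $\lambda_c\sim Cc^{2-4\alpha_N}$ as $c\to\infty$, for some $C>0$.*

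The proof is in Appendix B.

**Remark 1** Let the noise have standard deviation $c_\parallel|u|$ along the command and $c_\perp|u|$ across it, where $c_\parallel\ge c_\perp>0$. This is realized by the matrices $c_\perp E_{ij}$ and $(c_\parallel^2-c_\perp^2)^{1/2}I$, where $E_{ij}$ are the matrix units. If $KB$ is scalar, Itô's formula for $|\sigma|^r$ gives
$$\alpha_N=\max\{0,\,1-(m-1)c_\perp^2/c_\parallel^2\}.$$
For two inputs the threshold is therefore $c_\perp/c_\parallel=1/\sqrt2$.

Case (ii) does occur for optimal gains. Take $P,Q,R$ to be identities, $B=[I\ 0]^T$, and $A=J+(BB^T-I)/2$, where $J$ is skew-symmetric with a nonzero last row. Thus 1/2 cannot be lowered in (i), even for the LQR.

Part (ii), and the arm example below, use the following lemma, proved in Appendix D.

**Lemma 2** *Consider, on $\mathbb R^d\times\mathbb R$ with $d\ge2$,*
$$dx=(M_0^\varepsilon x+\varepsilon b_0p)\,dt+\sum_{k=1}^q(M_k^\varepsilon x+\varepsilon b_kp)\,dw_k,\qquad\dot p=Lx+f^\varepsilon p, \tag{5}$$
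*where $M_k^\varepsilon=M_k+O(\varepsilon^\beta)$, $f^\varepsilon=O(\varepsilon^\beta)$ and $0<\beta\le1$. Assume the following.*

*(a) $\operatorname{ab}(M_0)\le0$, and the $x$-equation at $\varepsilon=0$ has stability index $\alpha\in(0,\beta)$.*

*(b) Form the Lie algebra generated by the Stratonovich drift matrix and the noise matrices of (5) at $\varepsilon=0$. Its ideal generated by the noise matrices consists of all matrices with zero last column.*

*(c) No solution of $dX=(M_0X+b_0)dt+\sum_k(M_kX+b_k)dw_k$ with deterministic $X(0)$ satisfies $X(1)=X(0)$ almost surely.*

*Then the Lyapunov exponent of (5) is asymptotic to $C\varepsilon^\alpha$ as $\varepsilon\downarrow0$, for some $C>0$.*

### 2.4 The window of destabilizing noise

**Theorem 3** *Consider optimal gains under gain noise, and let $\kappa$ be the largest eigenvalue of $KB$.*

*(i) $\lambda_c<0$ when $c^2\kappa\le1$, and also when $c$ is sufficiently large.*

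*(ii) If $n\le2$, then $\lambda_c<0$ for every $c\ge0$.*

*(iii) For every compact set $\mathcal I\subset(1,\infty)$, there is a single-input LQR problem with $\lambda_c>0$ whenever $c^2\kappa\in\mathcal I$.*

The proof is in Appendix C. The condition $c^2\kappa\le1$ is the classical mean-square guarantee. Part (iii) shows that no other value of $c^2\kappa$ is safe for all plants, even in the almost sure sense.

**Remark 2** Each updated gain $K_{i+1}$ of exact policy iteration (Kleinman 1968) is optimal for the weight $Q+(K_i-K_{i+1})^TR(K_i-K_{i+1})$. Parts (i) and (ii) therefore hold throughout exact learning, from the first update on.

### 2.5 An example: double integrator

For the double integrator with $K=[k_1,k_2]$ and $k_1,k_2>0$, put $\mu=k_1/k_2$. Then $D=\mu-k_2$ and $h(t)=-\mu^2e^{-\mu t}$, so (4) becomes
$$k_2^2>2k_1.$$
With $R=1$, Eq. (2) gives $Q_{11}=k_1^2$ and $Q_{22}=k_2^2-2k_1$. Thus a stabilizing gain for this plant is first-moment stable uniformly in $c$ exactly when it is optimal for some $Q>0$.

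In the example of Pang et al. (2022), the optimal gain is $[1,\sqrt3]$. It loses mean-square stability at $c^2=\sqrt3/2$. Yet for every $c$,
$$\lambda_c\le\Lambda_c(1)\le\rho^*=\frac{\sqrt5-3}{2\sqrt3}\approx-0.22 .$$

## 3 Application to motor control

### 3.1 Arm movement model

One axis of the arm model of Pang et al. (2022), in the null field, is
$$\dot p=v,\qquad m_h\dot v=a-bv,\qquad\tau\,da=(u-a)\,dt+cu\,dw, \tag{6}$$
with $m_h,b,\tau>0$. We take $Q=\operatorname{diag}(q_p,q_v,q_a)$ and normalize $R=1$. Their planar model splits into two such systems when the weights are diagonal and the cross-axis noise is zero.

Their parameters are $m_h=1.3$, $b=10$ and $\tau=0.05$. Their normalized weights for the first axis are $(2\cdot10^5,2000,1)$. For these values, $F$ has eigenvalues approximately $-9.7$ and $-25.0$, the function $h$ has constant sign, and
$$\int_0^\infty|h|\,dt\approx7.1<21.2\approx-D.$$
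So this policy is almost surely stable at every noise level. Since (4) is an open condition, the same is true of every learned gain close enough to it.

### 3.2 Optimal policies that lose almost sure stability

The favorable conclusion above depends on the weights.

**Theorem 4** *Fix any $m_h,b,\tau,q_v>0$. For each sufficiently small $q_a>0$ there is $c_0$ with the following property. For each fixed $c>c_0$ there are $\alpha\in(0,1)$ and $C>0$ such that the optimal policy for (6) satisfies*
$$\lambda_c\sim Cq_p^{\alpha/2}\qquad(q_p\downarrow0).$$
*In particular, Theorem 3(ii) does not extend to $n=3$.*

*Proof* We first study the velocity loop. Let $(A,B)$ describe the $(v,a)$ subsystem, and let $K$ be its optimal gain for $\operatorname{diag}(q_v,q_a)$. Write its open-loop and closed-loop polynomials as
$$(s+b/m_h)(s+1/\tau)=s^2+a_1s+a_0,\qquad d(s)=s^2+d_1s+d_0.$$
Kalman's return-difference identity gives
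$$d_0^2=a_0^2+\frac{q_v+b^2q_a}{(m_h\tau)^2},\qquad d_1^2-2d_0=a_1^2-2a_0+\frac{q_a}{\tau^2}. \tag{7}$$

Put $\kappa=KB=d_1-a_1$ and $\mu=(d_0-a_0)/\kappa>0$. Then $\kappa/T(s)=d(s)/(s+\mu)$, so
$$-D=d_1-\mu>0,\qquad h(t)=-[d_0-\mu(d_1-\mu)]e^{-\mu t}.$$
Consequently $\rho^*>0$ and $HG\neq0$ whenever
$$d_0>2\mu(d_1-\mu). \tag{8}$$
At $q_a=0$, Eq. (7) gives $2\mu=d_1+a_1$. The right side of (8) then equals $\mu\kappa=d_0-a_0<d_0$. Hence (8) holds for all small $q_a>0$.

Theorem 1 now gives $c_0$ such that the velocity loop has $\Lambda_c(1)>0$ for $c>c_0$. By Theorem 3(ii), its Lyapunov exponent is negative. Its stability index $\alpha$ therefore lies in $(0,1)$.

Next restore the position and put $\varepsilon=\sqrt{q_p}$. The optimal closed-loop polynomial $s^3+e_2s^2+e_1s+e_0$ is the Hurwitz solution of
$$e_0=\frac{\varepsilon}{m_h\tau},\qquad e_2^2-2e_1=d_1^2-2d_0,\qquad e_1^2-2e_2e_0=d_0^2.$$
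The implicit function theorem gives a solution $(e_2,e_1)=(d_1,d_0)+O(\varepsilon)$, which is Hurwitz for small $\varepsilon>0$. Thus the optimal policy is
$$u=-(K+O(\varepsilon))[v\ a]^T-\varepsilon p.$$
The closed loop has the form (5), with $\beta=1$, $b_0=-B$ and $b_1=-cB$. Condition (a) of Lemma 2 holds.

For (b), use coordinates $(\sigma,y,p)$ with $y=v$. The noise matrix is a nonzero multiple of $E_{11}$. The Stratonovich drift $S$ has off-diagonal part $HE_{12}+GE_{21}+E_{32}$. Bracketing $S$ once and twice with $E_{11}$ gives $HE_{12}\mp GE_{21}$. The ideal therefore contains $E_{12}$, $E_{21}$ and $E_{22}$. Then $[S,E_{22}]$ supplies $E_{32}$, and $[E_{32},E_{21}]=E_{31}$.

For (c), observe that
$$X(1)-EX(1)=-c\int_0^1e^{(A-BK)(1-t)}B\,(KX(t)+1)\,dw.$$
If $X(1)=X(0)$ almost surely, Itô's isometry forces $KX+1\equiv0$. Then $X(1)=e^AX(0)$, so $X(0)=0$ because $A$ is Hurwitz. This contradicts $KX(0)=-1$. Lemma 2 completes the proof. $\square$

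For the parameters of Sect. 3.1 and $q_v=2000$, lowering $q_a$ from 1 to 0.1 is enough. The two sides of (8) are then approximately 707 and 639.

### 3.3 Fitts's law

Suppose that $\rho^*<\rho<0$, and that the hand starts at rest at distance $d$ from the center of a target of width $\gamma\le d$. Let $t_f$ be the time at which it first enters the target. Theorem 1(i) and Markov's inequality give $\Pr(t_f>t)\le Ce^{\rho t}d/\gamma$. Integration yields
$$Et_f\le C+|\rho|^{-1}\log(d/\gamma).$$
This upper bound has the logarithmic form of Fitts's law, with constants that do not depend on the noise level.

## 4 Discussion

### 4.1 Relation to earlier work

Theorem 1 is an $L^1$ counterpart of the $H^2$ criterion of Willems and Blankenship (1971), with the difference that it covers all noise levels at once. Ranade and Sahai (2019) studied how the choice of moment changes the limits of control under actuation noise in scalar discrete-time systems. Stabilization by noise is also classical (Arnold et al. 1983). Their mechanism uses rotational noise to average the eigenvalues, whereas in Theorem 2(i) the noise suppresses the command and exposes the zero dynamics $F$.

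The stationary-density calculation in Appendix C belongs to the method of Khasminskii (1967). Related exact formulas appear in Leizarowitz (1990), Bouchaud et al. (1990), and Imkeller and Lederer (2001). Our addition is the sign conclusion for all second-order optimal loops.

Lemma 2 is a singularity of the type predicted by Derrida and Hilhorst (1983) and proved for positive $2\times2$ matrices by Genovese et al. (2017). We borrow their two-scale viewpoint. Here the bursts have both signs, so the sign of their net effect has to be established.

### 4.2 Raising the gain

Pang et al. (2022) triple the learned gain to imitate the muscular response to a new environment. Under gain noise, replacing an optimal $K$ by $\ell K$ subtracts $(\ell-1)\operatorname{diag}(\kappa_i)$ from $D$ and leaves $F,G,H$ unchanged. For large $\ell$, the matrix $\mathcal M(0)$ is Hurwitz. A single sufficiently large increase in gain therefore gives first-moment stability at every noise level.

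### 4.3 Limitations

Almost sure stability allows very large excursions and does not imply finite expected quadratic cost. The unstable examples in Theorems 3 and 4 require $c^2\kappa>1$. The published single-axis parameters, with $c=0.075$, give $c^2\kappa\approx0.16$, so our examples do not contradict the published simulations.

The published planar loop with nonzero cross-axis noise is outside the scope of Theorems 1, 3 and 4. Theorem 2(i) allows such noise, but we have not computed its index $\alpha_N$. Theorem 2(ii) is proved only for $n=m+1$, and it leaves the cases $\alpha_N=0$ and $\alpha_N=1/2$ open.

## 5 Conclusion

Under gain noise, the LQR of the noise-free plant has an infinite almost sure noise margin in orders one and two. From order three on it can be destabilized, but only by intermediate noise levels. For general noise, a stable moment of order above 1/2 for the driftless system guarantees recovery at large noise. For single-input loops, one deterministic integral decides whether the first moment decays uniformly over all noise levels.

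## Appendix A Proof of Theorem 1

Regard $\sigma_1,\dots,\sigma_m$ as blocks $1,\dots,m$, and $y$ as block 0, with $\nu_0=0$. A *path* $\gamma$ on $[0,t]$ visits blocks $i_0,\dots,i_l$, with consecutive blocks distinct, for positive times $t_0,\dots,t_l$. Let $d\gamma$ be counting measure on itineraries times Lebesgue measure on jump times. This is a finite measure.

Let $A_\gamma x$ be the vector supported in block $i_l$ with value
$$e^{M_{i_li_l}t_l}M_{i_li_{l-1}}\cdots M_{i_1i_0}e^{M_{i_0i_0}t_0}x_{i_0}.$$
Iterating variation of constants about the block-diagonal part of (3) gives
$$\Phi_tx=\int\mathcal E_\gamma A_\gamma x\,d\gamma,\qquad
\mathcal E_\gamma=\exp\Big(c\int_0^t\nu_{\gamma(s)}\cdot dw-\frac{c^2}2\int_0^t|\nu_{\gamma(s)}|^2ds\Big). \tag{9}$$
The expansion converges in $L^1$ because $E\mathcal E_\gamma=1$.

**Upper bound.** For $i\ge1$, let $S_i(t)$ be the integral of $|A_\gamma x|$ over paths ending in block $i$. Then $E|\sigma_i(t)|\le S_i(t)$, and $S$ does not depend on $c$. Put $k(t)=|He^{Ft}G|$ and $k_0(t)=|He^{Ft}y|$, entrywise. Decomposing a path at its last jumps gives
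$$\dot S=D^\sharp S+k_0+k*S.$$

For $\rho>\operatorname{ab}(F)$ and a vector $v\ge0$, define the seminorm
$$V(x)=v^T\Big(|\sigma|+\int_0^\infty e^{-\rho s}|He^{Fs}y|\,ds\Big),$$
again with entrywise absolute values. Then $\tilde V_t(x):=\int V(A_\gamma x)\,d\gamma=v^T(S+Z)$, where
$$Z(t)=\int_t^\infty e^{-\rho(s-t)}\Big(k_0(s)+\int_0^tk(s-s')S(s')\,ds'\Big)ds.$$
Since $\dot Z=\rho Z-k_0-k*S+\hat k(\rho)S$, we obtain
$$\frac d{dt}\tilde V_t=\rho\tilde V_t+v^T(\mathcal M(\rho)-\rho I)S. \tag{10}$$

The function $\operatorname{ab}(\mathcal M(\rho))$ is continuous and nonincreasing. For $\rho>\rho^*$ it is less than $\rho$, so Perron–Frobenius theory gives $v>0$ with $v^T\mathcal M(\rho)\le\rho v^T$. By (10), $|S(t)|\le Ce^{\rho t}|x|$. Variation of constants gives the same bound for $E|y(t)|$. This proves (i).

**Monotonicity.** For $c'>c$, represent $c'w$ in law as $cw+(c'^2-c^2)^{1/2}w'$, with $w'$ independent. Conditioning (9) on $w$ recovers the solution at level $c$. Jensen's inequality gives $\Lambda_c(1)\le\Lambda_{c'}(1)$.

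**Lower bound.** There is a nonzero seminorm $V$ with
$$\tilde V_1\ge e^{\rho^*}V. \tag{11}$$
If $\rho^*>\operatorname{ab}(F)$, use (10) with a nonnegative left Perron vector of $\mathcal M(\rho^*)$. Otherwise take $V(x)=|\ell y|$, where $\ell$ is a complex left eigenvector of $F$ whose eigenvalue has real part $\rho^*$. The constant path in block 0 then gives (11).

We claim that $EV(\Phi_1x)\to\tilde V_1(x)$ as $c\to\infty$. Since $\nu_0,\dots,\nu_m$ are distinct, the continuous map
$$\gamma\longmapsto h_\gamma=\int_0^{\cdot}\nu_{\gamma(s)}\,ds\in C([0,1];\mathbb R^q)$$
is injective. Let $\mathcal B$ be the compact convex set of linear functionals dominated by $V$. Choose measurably a member of $\mathcal B$ attaining $V(A_\gamma x)$.

By Lusin's theorem, this choice is continuous on a compact set of paths of nearly full measure. On that set $\gamma\mapsto h_\gamma$ is a homeomorphism onto its image. Tietze's theorem, followed by projection onto $\mathcal B$, thus gives for each $\delta>0$ a continuous $\mathcal B$-valued map $\ell$ with
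$$\int\ell(h_\gamma)A_\gamma x\,d\gamma\ge\tilde V_1(x)-\delta.$$
By (9), the Cameron–Martin theorem and dominated convergence,
$$EV(\Phi_1x)\ge E[\ell(w/c)\Phi_1x]=\int E[\ell(h_\gamma+w/c)]A_\gamma x\,d\gamma\longrightarrow\int\ell(h_\gamma)A_\gamma x\,d\gamma.$$
Also $EV(\Phi_1x)\le\tilde V_1(x)$ by (9). The claim follows.

The seminorms $EV(\Phi_1\,\cdot)$ are dominated by $\tilde V_1$, so they converge uniformly on the unit sphere of $\mathbb R^n/\ker\tilde V_1$. Hence, for large $c$ and all $x$,
$$EV(\Phi_1x)\ge(1-\delta)e^{\rho^*}V(x).$$
Iteration gives $\Lambda_c(1)\ge\rho^*+\log(1-\delta)$. Finally, $\rho^*<0$ exactly when $F$ and $\mathcal M(0)$ are Hurwitz. $\square$

## Appendix B Proof of Theorem 2

Use $c^2t$ as the time variable and put $x=\sigma/c^2$. Then (3) becomes
$$dx=(c^{-2}Dx+c^{-4}Hy)\,dt+\sum_kN_kx\,dw_k,\qquad\dot y=Gx+c^{-2}Fy. \tag{12}$$

(i) Choose $1/2<r<\min\{1,\alpha_N\}$ and $\rho>\operatorname{ab}(F)$. Choose a norm on $y$ with $\|e^{Ft}\|\le e^{\rho t}$. Fix $T$ so that the driftless flow satisfies $E\|\Phi_T^N\|^r<1/4$. The time-$T$ matrix of (12) is
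$$\begin{bmatrix}\Phi_T^N+O(c^{-2})&O(c^{-4})\\O(1)&e^{TF/c^2}+O(c^{-4})\end{bmatrix},$$
with errors in $L^1$. Since $t\mapsto t^r$ is subadditive, there is a fixed $C$ such that, for large $c$,
$$E|x(T)|^r\le\tfrac14|x|^r+Cc^{-4r}|y|^r,$$
$$E|y(T)|^r\le C|x|^r+(e^{r\rho T/c^2}+Cc^{-4r})|y|^r.$$
Here $c^{-4r}=o(c^{-2})$. Thus each step multiplies the expectation of $4C|x|^r+|y|^r$ by at most $e^{r\rho T/c^2}+o(c^{-2})$. In the original time, $\lambda_c\le\Lambda_c(r)/r\le\rho+o(1)$. Lemma 1 gives the statement about optimal gains.

(ii) Necessarily $m\ge2$, since a scalar driftless equation with nonzero noise has index 1. Apply Lemma 2 to (12) with $p=y$, $\varepsilon=c^{-4}$, $\beta=1/2$, $M_0=0$, $b_0=H$, and $b_k=0$ for $k\ge1$.

Condition (a) holds by assumption. The ideal in (b) contains $Y\oplus0$ for every $m\times m$ matrix $Y$. Brackets with the drift supply the lower rows $GY$, which exhaust all rows because $G\ne0$. Condition (c) follows from $EX(1)=X(0)+H$. Multiplying the resulting exponent by $c^2$ proves the assertion. $\square$

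## Appendix C Proof of Theorem 3

**Part (i).** The drift of $x^TPx$ is
$$-x^TQx-u^T(R-c^2B^TPB)u,$$
and $B^TPB\le\kappa R$. This gives mean-square stability for $c^2\kappa\le1$. By Lemma 1, the driftless system has $\Lambda(r)=\max_i r(r-1)\kappa_i^2/2$. Hence $\alpha_N=1$, and Theorem 2(i) applies.

**Part (ii).** The case $n=1$ is immediate. For $n=2$, use Lemma 1, with $\kappa_2=0$ if $m=1$. Factor the scalar process $\exp(-c\kappa_2w-c^2\kappa_2^2t/2)$ out of the solution. Its exponent is nonpositive.

The remaining system has noise matrix $-\nu E_{11}$, where $\nu=c(\kappa_1-\kappa_2)$. Its drift $M-c\kappa_2\nu E_{11}$ still has negative definite symmetric part. If $\nu=0$, we are done. Otherwise, rescale time and change the sign of $w$ to obtain
$$d\sigma=(-g\sigma+Hy)\,dt+\sqrt2\,\sigma\,dw,\qquad\dot y=G\sigma-\mu y,$$
with $g,\mu>0$ and $HG<g\mu$. If $HG\ge0$, then $\mathcal M(0)=-g+HG/\mu<0$, and Theorem 1(i) applies.

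Suppose $HG<0$, and rescale $y$ so that $G=-H=\omega>0$. Put $\gamma=g-\mu$ and $\theta^2=\sigma^2/(\sigma^2+y^2)$. The logarithm of the Euclidean norm has drift
$$\mathcal Q=-g+\gamma(1-\theta^2)+\theta^2-2\theta^4$$
and bounded diffusion coefficient. If $\gamma\le-1/2$, then $\mathcal Q\le-g-1/2+9/32<0$, as required.

Now let $\gamma>-1/2$. The projective coordinate $z=\sigma/y$ has generator
$$\mathcal L=z^2\partial_z^2-\big(\gamma z+\omega(1+z^2)\big)\partial_z.$$
Put $\psi(z)=z-1/z$. For $z>0$, define
$$\phi(z)=\int_0^z(t/z)^\gamma e^{-\omega(\psi(z)-\psi(t))}dt,\qquad
\phi(-z)=\int_z^\infty(t/z)^\gamma e^{-\omega(\psi(t)-\psi(z))}dt.$$
On both half-lines, $\phi'+(\gamma/z+\omega\psi')\phi=1$. L'Hôpital's rule gives $\phi\sim z^2/\omega$ at zero and $\phi\to1/\omega$ at $\pm\infty$. Thus $f=\phi/z^2$ is positive and integrable, and
$$(\mathcal L\chi)f=(\phi\chi'-\chi)'. \tag{13}$$
The integral of (13) vanishes for every smooth $\chi$ on the projective line. Hence $f$ is proportional to a stationary density. This law has no atoms, so the Furstenberg–Khasminskii formula gives the top exponent as $\lambda=\int\mathcal Qf/\int f$.

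We have $\mathcal Q=-\mu+\omega z+\mathcal L\chi_0$, where $\chi_0=\frac12\log(1+z^2)$. Integrate against $f$ over $[-Z,Z]$. The boundary term from (13) tends to zero, so
$$(\lambda+\mu)\int f=\omega\lim_{Z\to\infty}\int_0^Z\frac{\phi(z)-\phi(-z)}z\,dz.$$
The last integral is at most
$$\iint_{0<s<t<Z}e^{-\omega(\psi(t)-\psi(s))}\Big[\frac{(s/t)^\gamma}t-\frac{(t/s)^\gamma}s\Big]\,ds\,dt.$$
This is nonpositive because $2\gamma+1>0$. Hence $\lambda\le-\mu<0$.

**Part (iii).** Choose an integer $l>\max_{\chi\in\mathcal I}3\chi/(\chi-1)$. In dimension $2l$, put
$$J=\bigoplus_{j=1}^l4^j\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad B=l^{-1/2}(1,0,\dots,1,0)^T.$$
Take
$$A=\omega J+\tfrac12BB^T-\delta I,\qquad Q=2\delta I,\qquad R=1,$$
where $\omega,\delta>0$. The pair $(A,B)$ is controllable because $(J,B)$ is. Moreover, $P=I$ solves (2), so $K=B^T$ and $\kappa=1$.

With $\theta=B^Tx/|x|$, the drift of $\log|x|$ is $f(x)-\delta$, where
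$$f=\tfrac12(c^2-1)\theta^2-c^2\theta^4.$$
Use a bar for the average along $e^{Jt}x$ over $0\le t\le2\pi$. Along this orbit,
$$\theta=\sum_jr_j\cos(4^jt+\varphi_j),\qquad\sum_jr_j^2=1/l.$$
There is no nontrivial integer relation $\sum n_j4^j=0$ with $\sum|n_j|\le4$. Consequently,
$$\overline{\theta^2}=\frac1{2l},\qquad\overline{\theta^4}=\frac38\sum_jr_j^4+\frac34\sum_{i\ne j}r_i^2r_j^2\le\frac3{4l^2}.$$
By the choice of $l$, we can fix $\delta$ so that $\bar f\ge3\delta$ for all $x\ne0$ and $c^2\in\mathcal I$.

Following the perturbed Lyapunov function method (Blankenship and Papanicolaou 1978), set
$$\varphi(x)=\frac1{2\pi}\int_0^{2\pi}t\,f(e^{Jt}x)\,dt.$$
This function is smooth and homogeneous of degree zero, and $Jx\cdot\nabla\varphi=f-\bar f$. The process $\log|x|-\varphi(x)/\omega$ therefore has drift $\bar f-\delta+O(1/\omega)$, uniformly for $c^2\in\mathcal I$. Its diffusion coefficient is bounded. For large $\omega$, it follows that $\lambda_c\ge\delta$ whenever $c^2\in\mathcal I$. $\square$

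## Appendix D Proof of Lemma 2

We use three published results.

1. A linear Itô equation satisfying the parabolic Hörmander condition at its initial point has a Schwartz density at time 1 (Nualart 2006, Sects. 2.1 and 2.3).

2. Consider i.i.d. invertible matrices $g$ with integrable $\log\|g^{\pm1}\|$. Their top exponent equals $\int E\log(|gz|/|z|)\,d\mu$ for some stationary probability $\mu$ on projective space (Furstenberg and Kifer 1983).

3. Consider i.i.d. maps $X\mapsto\Phi X+\eta$ of $\mathbb R^d$, $d\ge2$, with no common fixed point and with all moments of $\|\Phi^{\pm1}\|$ and $|\eta|$ finite. Suppose that the matrix products have stability index $\alpha\in(0,\infty)$, and that the support of $\Phi$ generates a Zariski dense semigroup of $GL_d$. Then the unique stationary law $\mu$ has a nonzero tail limit $t^\alpha\mu(t\,\cdot)\to\varsigma\otimes r^{-1-\alpha}dr$ in polar coordinates, on continuity sets bounded away from zero. If the semigroup preserves no proper convex cone, then $\varsigma$ is symmetric and its support spans $\mathbb R^d$. This is a case of Theorems A and C of Guivarc'h and Le Page (2016), which extend Kesten (1973).

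Write $z=(x,p)$, and let $g_\varepsilon$ be the time-one matrix of (5). Let $\Phi_t$ be the flow of the unperturbed $x$-equation. Then
$$g_0=\begin{bmatrix}\Phi&0\\\ell&1\end{bmatrix},\qquad\Phi=\Phi_1,\quad\ell=\int_0^1L\Phi_t\,dt.$$
Let $X\mapsto\Phi X+\eta$ be the time-one map in (c). The following standard estimates hold in every $L^r$, and their analogues hold at every fixed time:

- $g_\varepsilon^{\pm1}=g_0^{\pm1}+O(\varepsilon^\beta)$.
- The upper right blocks of $g_\varepsilon^{\pm1}$ are $O(\varepsilon)$.
- The upper right block of $g_\varepsilon$ is $\varepsilon\eta+O(\varepsilon^{1+\beta})$.

Fix $\vartheta\in(\alpha/\beta,1)$.

**Step 1: density and tails.** By (b) and result 1, the $(d+1)\times d$ matrix $\Gamma=\binom\Phi\ell$ has a Schwartz density. Its one-dimensional orthogonal marginals, weighted by $1+\|\Gamma\|$, are uniformly bounded by $C(1+|t|)^{-2}$. Therefore, for every row vector $a$,
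$$E\big[(1+\|\Gamma\|)\,|p+a\Gamma x|^{-\vartheta}\big]\le C(|p|+|a||x|)^{-\vartheta}. \tag{14}$$

The support of $\Phi$ has nonempty interior, so it is Zariski dense. Suppose it preserved a proper convex cone. By irreducibility, the closure of that cone would span $\mathbb R^d$ and contain no line. Some linear functional would then dominate the norm on it. Since $E\Phi_t=e^{M_0t}$, this would give $\Lambda(1)\le0$. But convexity and $0<\alpha<1$ give $\Lambda(1)>0$. So there is no such cone, and the same argument applies to $\Phi^T$.

Put $\zeta=\int_0^\infty L\Phi_t\,dt$ and $\xi=(\zeta,1)$. Then $\xi=\xi'g_0$, where $\xi'$ is a copy of $\xi$ independent of $g_0$. The recursion $\zeta=\zeta'\Phi+\ell$ has no common fixed point, since $\Gamma$ has a density. Result 3 gives
$$\Pr(|\xi|>t)\le Ct^{-\alpha},\qquad t^\alpha\Pr(\pm\zeta x>t)\to V(x), \tag{15}$$
where $V$ is continuous, $\alpha$-homogeneous, and positive away from zero.

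**Step 2: a corrected logarithm.** Define $U(z)=E\log|\xi z|$. Then
$$U(tz)=U(z)+\log|t|,\qquad U(0,1)=0,\qquad EU(g_0z)=U(z).$$
Suppose that $z\ne0$ and
$$|x'-x|\le\delta|x|+r|z|,\qquad|p'-p|\le\delta|z|.$$
Since $\xi z=p+\xi'\Gamma x$ and $|\xi'|\ge1$, inequality (14) gives
$$E\Big[\Big(\frac{|\xi(z'-z)|}{|\xi z|}\Big)^\vartheta\,\Big|\,\xi'\Big]\le C\big(\delta^\vartheta+(r|\xi'|)^\vartheta\big).$$
Use $\log(1+t)\le\vartheta^{-1}\log(1+t^\vartheta)$, conditional Jensen's inequality and (15). Since $\vartheta>\alpha$, we obtain
$$U(z')-U(z)\le C(\delta^\vartheta+r^\alpha). \tag{16}$$
In particular, $U-\log|\cdot|$ is bounded.

**Step 3: the effect of a burst.** Put $u_r(x)=r^{-\alpha}U(rx,1)$. By (16), these functions are uniformly $\alpha$-Hölder. We claim that, locally uniformly as $r\downarrow0$,
$$u_r(x)\to W(x):=\alpha V(x)\int_0^\infty\frac{\log|1-t^2|}{t^{1+\alpha}}\,dt=\pi\cot(\pi\alpha/2)\,V(x). \tag{17}$$

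Indeed, by (15), the measures $r^{-\alpha}\Pr(r\zeta x\in dt)$ converge away from zero to $\alpha V(x)|t|^{-1-\alpha}dt$. The tail bound makes $\log|1+t|$ uniformly integrable at infinity. It does so also at zero, because $\alpha<1$.

It remains to treat $t=-1$. On the event $|1+r\zeta x|\le1/2$, we have $2r|x||\xi'|\|\Gamma\|\ge1$. Thus (14) and (15) give
$$E\big[|1+r\zeta x|^{-\vartheta};\,|1+r\zeta x|\le\tfrac12\big]\le CE\min\{1,r|x||\xi'|\}^\vartheta\le C(r|x|)^\alpha.$$
This proves (17). Since $\alpha<1$, the function $W$ is bounded below by a positive multiple of $|x|^\alpha$.

**Step 4: a formula for the exponent.** Let $\lambda(\varepsilon)$ be the exponent of (5), and choose $\mu_\varepsilon$ by result 2. Stationarity allows us to replace $\log|\cdot|$ by $U$, so
$$\varepsilon^{-\alpha}\lambda(\varepsilon)=\int\Psi_\varepsilon\,d\mu_\varepsilon,\qquad\Psi_\varepsilon(z)=\varepsilon^{-\alpha}\big(EU(g_\varepsilon z)-U(z)\big). \tag{18}$$
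Both $g_\varepsilon g_0^{-1}-I$ and $g_0g_\varepsilon^{-1}-I$ are $O(\varepsilon^\beta)$, with upper right block $O(\varepsilon)$. Apply (16) in both directions to $g_\varepsilon z$ and $g_0z$. Since $\beta\vartheta>\alpha$, we find that $\Psi_\varepsilon$ is uniformly bounded.

For $z=(\varepsilon X,1)$, compare $g_\varepsilon z$ in the same way with $(\varepsilon(\Phi X+\eta),1)$. The expected error in $U$ is $o(\varepsilon^\alpha)$. By (17), locally uniformly in $X$,
$$\Psi_\varepsilon(\varepsilon X,1)\to\Psi(X):=EW(\Phi X+\eta)-W(X). \tag{19}$$
The function $\Psi$ is bounded and continuous.

**Step 5: the stationary laws.** Fix $0<\gamma<\alpha/2$, and put $h(z)=(|x|/|z|)^\gamma$. Let $g_\varepsilon^{(T)}$ be the matrix at integer time $T$. We have $\xi=\xi''g_0^{(T)}$, with $\xi''$ a copy of $\xi$ independent of $g_0^{(T)}$. For $|z|=1$, inequality (14) therefore gives
$$E|g_0^{(T)}z|^{-\vartheta}\le\frac{E|\xi z|^{-\vartheta}}{E|\xi|^{-\vartheta}}\le C,$$
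uniformly in $T$. Also $E\|\Phi_T\|^{2\gamma}\to0$. By the Cauchy–Schwarz inequality, we can fix $T$ such that
$$E\big[\|\Phi_T\|^\gamma|g_0^{(T)}z|^{-\gamma}\big]\le\tfrac14\qquad(|z|=1).$$
The fixed-time estimates now give, for small $\varepsilon$,
$$Eh(g_\varepsilon^{(T)}z)\le\tfrac12h(z)+C\varepsilon^\gamma.$$

Hence $\int h\,d\mu_\varepsilon\le C\varepsilon^\gamma$, and the laws of $X=x/(\varepsilon p)$ are asymptotically tight. Their transition maps converge in probability, locally uniformly, to $X\mapsto\Phi X+\eta$. These laws therefore converge to the unique stationary law $\mu_0$ of that recursion. By (18) and (19),
$$\varepsilon^{-\alpha}\lambda(\varepsilon)\to C_*:=\int\Psi\,d\mu_0.$$

**Step 6: positivity.** Start the affine recursion at $X_0=0$. Then $X_j$ converges in law to $\mu_0$, and
$$EW(X_T)=\sum_{j<T}E\Psi(X_j).$$
Thus $C_*=\lim_{T\to\infty}EW(X_T)/T$.

Let $X'$ be independent of the recursion, with law $\mu_0$. Then $X_T+\Phi_TX'$ also has law $\mu_0$. By (c) and result 3, this law has a tail of exact order $t^{-\alpha}$. Moreover, $E|\Phi_TX'|^\gamma$ decays exponentially. Hence there are $\delta_1,\delta_2>0$ such that, for $t\ge1$,
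$$\Pr(|X_T|>t)\ge\Pr(|X'|>2t)-\Pr(|\Phi_TX'|>1)\ge\delta_1t^{-\alpha}-Ce^{-\delta_2T}.$$
Integrating against $\alpha t^{\alpha-1}dt$ over $1\le t\le e^{\delta_2T/(2\alpha)}$ gives
$$E|X_T|^\alpha\ge\delta_1\delta_2T/2-o(1).$$
The lower bound on $W$ from Step 3 now gives $C_*>0$. $\square$

## References

Arnold L, Crauel H, Wihstutz V (1983) Stabilization of linear systems by noise. SIAM J Control Optim 21:451–461

Blankenship G, Papanicolaou GC (1978) Stability and control of stochastic systems with wide-band noise disturbances I. SIAM J Appl Math 34:437–476

Bouchaud JP, Comtet A, Georges A, Le Doussal P (1990) Classical diffusion of a particle in a one-dimensional random force field. Ann Phys 201:285–341

Derrida B, Hilhorst HJ (1983) Singular behaviour of certain infinite products of random 2×2 matrices. J Phys A 16:2641–2654

Furstenberg H, Kifer Y (1983) Random matrix products and measures on projective spaces. Israel J Math 46:12–32

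Genovese G, Giacomin G, Greenblatt RL (2017) Singular behavior of the leading Lyapunov exponent of a product of random 2×2 matrices. Commun Math Phys 351:923–958

Gravell B, Mohajerin Esfahani P, Summers T (2019) Learning robust control for LQR systems with multiplicative noise via policy gradient. arXiv:1905.13547

Guivarc'h Y, Le Page É (2016) Spectral gap properties for linear random walks and Pareto's asymptotics for affine stochastic recursions. Ann Inst H Poincaré Probab Stat 52:503–574

Harris CM, Wolpert DM (1998) Signal-dependent noise determines motor planning. Nature 394:780–784

Imkeller P, Lederer C (2001) Some formulas for Lyapunov exponents and rotation numbers in two dimensions and the stability of the harmonic oscillator and the inverted pendulum. Dyn Syst 16:29–61

Kalman RE (1964) When is a linear control system optimal? J Basic Eng 86:51–60

Kesten H (1973) Random difference equations and renewal theory for products of random matrices. Acta Math 131:207–248

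Khasminskii RZ (1967) Necessary and sufficient conditions for the asymptotic stability of linear stochastic systems. Theory Probab Appl 12:144–147

Kleinman DL (1968) On an iterative technique for Riccati equation computations. IEEE Trans Autom Control 13:114–115

Kleinman DL (1969) Optimal stationary control of linear systems with control-dependent noise. IEEE Trans Autom Control 14:673–677

Leizarowitz A (1990) Exact results for the Lyapunov exponents of certain linear Ito systems. SIAM J Appl Math 50:1156–1165

Nualart D (2006) The Malliavin calculus and related topics, 2nd edn. Springer, Berlin

Pang B, Cui L, Jiang ZP (2022) Human motor learning is robust to control-dependent noise. Biol Cybern 116:307–325

Ranade G, Sahai A (2019) Control capacity. IEEE Trans Inf Theory 65:235–254

Safonov MG, Athans M (1977) Gain and phase margin for multiloop LQG regulators. IEEE Trans Autom Control 22:173–179

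Todorov E, Jordan MI (2002) Optimal feedback control as a theory of motor coordination. Nat Neurosci 5:1226–1235

Willems JC, Blankenship GL (1971) Frequency domain stability criteria for stochastic systems. IEEE Trans Autom Control 16:292–299

Willems JL, Willems JC (1976) Feedback stabilizability for stochastic systems with state and control dependent noise. Automatica 12:277–283
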